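# GRADIENT SIGNS COST ONE FACTOR OF THE DIMENSION IN NOISY, HIGH-DIMENSIONAL NON-CONVEX OPTIMISATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sign method is any algorithm that learns about its objective only through the signs of mini-batch gradients. Examples include signSGD, majority vote and Rprop. We ask how many stochastic gradients such a method needs to find a point with Euclidean gradient norm at most $\varepsilon$. The objective is $L$-smooth on $\mathbb R^d$ with initial gap $\Delta$, and the noise has variance at most $\sigma^2$ per coordinate. In units of $L\Delta\sigma^2/\varepsilon^4$, SGD uses order $d$ samples and signSGD uses order $d^3$. We show that, up to logarithmic factors, the optimum over all sign methods is $d^2$, provided that $\sigma\ge\varepsilon$ and that $L\Delta/\varepsilon^2$ lies between a polylogarithmic threshold and $d$. The upper bound comes from a new algorithm that needs no symmetry of the noise. The lower bound covers randomised methods with adaptive query points and batch sizes.

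## 1 INTRODUCTION

Replacing a gradient by its signs discards every magnitude. An optimiser can then no longer tell a coordinate that matters from one that barely affects the objective, and this should hurt more as the dimension grows.

The paper *Convergence rate of sign stochastic gradient descent for non-convex functions*, which we call the source paper, gave a quantitative version of this concern. It analysed the signSGD update

$$x_{k+1}=x_k-\delta_k\,\mathrm{sign}(\bar g_k),$$

where $\bar g_k$ is a mini-batch gradient. Its bound on the squared gradient norm is worse than that of SGD by about a factor $d$, which amounts to a factor $d^2$ in samples. This compares two upper bounds for two particular algorithms. It leaves open how much of the loss is caused by the signs and how much by the update rule.

**Our contribution:** we answer this question under the source paper's three assumptions, for Euclidean stationarity and up to logarithmic factors. Write $\kappa=L\Delta/\varepsilon^2$, and suppose that $\sigma\ge\varepsilon$ and $\mathrm{polylog}\le\kappa\le d$. Then:

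- A new sign method needs only $\tilde O(d^2\kappa\sigma^2/\varepsilon^2)$ stochastic gradients.
- Every sign method needs $\tilde\Omega(d^2\kappa\sigma^2/\varepsilon^2)$.
- SignSGD with any constant learning rate and batch size needs $\Omega(d^3\kappa\sigma^2/\varepsilon^2)$.

So of the two factors of $d$ that separate signSGD from SGD, one can be removed and the other cannot.

**Outline of paper:** Section 3 fixes the model. Section 4 gives the algorithm and the matching bounds, and Section 5 compares them with SGD and signSGD. All proofs are in the appendices.

## 2 RELATED WORK

**Sign-based optimisation:** Bernstein et al. (2018) developed the source paper's analysis and introduced majority vote. Balles et al. (2020) related sign descent to $\ell_\infty$ geometry. Safaryan & Richtárik (2021) obtained rates from assumptions on the probability of a correct sign. Tao et al. (2026) proved lower bounds for the signSGD iteration with stationarity measured in $\ell_1$. Karimireddy et al. (2019) showed that skewed noise can defeat signSGD and repaired it by error feedback, which uses magnitudes. We know of no earlier sign method that improves on $d^3$ under bounded variance alone.

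**Restricted oracles:** Karabag et al. (2021) and Basu et al. (2025) study convex problems with binary first-order queries. Anikin et al. (2026) study exact sign vectors on structured classes of functions. Our setting is stochastic and non-convex.

**Borrowed ideas:** reacting to a change of sign goes back to Rprop (Riedmiller & Braun, 1993). Gradually raising the inclusion probabilities of a random set is the idea of the continuous greedy algorithm (Calinescu et al., 2011). Our lower bound uses a chain of hidden stages, as in Carmon et al. (2020). Revealing the stages through rare noise events, and gating them smoothly, follows Arjevani et al. (2023). We also use the hardness of finding Brouwer fixed points (Hirsch et al., 1989; Babichenko, 2016).

## 3 ASSUMPTIONS

Throughout, $g=\nabla f$ and $\|\cdot\|$ is the Euclidean norm. A point is *$\varepsilon$-stationary* if $\|g(x)\|\le\varepsilon$.

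**Assumption 1** (Bounded gap). *The initial point $x_0=0$ satisfies $f(x_0)-\inf f\le\Delta$.*

**Assumption 2** (Smoothness). *For all $x,y\in\mathbb R^d$, $\|g(x)-g(y)\|\le L\|x-y\|$.*

**Assumption 3** (Stochastic gradients). *Each call at $x$ produces an independent vector $\hat g$ with $\mathbb E\hat g=g(x)$ and $\mathrm{Var}(\hat g_j)\le\sigma^2$ for every $j$.*

Remark: the noise may be skewed, correlated across coordinates and dependent on $x$.

**Definition** (Sign method). *A sign method knows $d,L,\Delta,\sigma,\varepsilon$. It repeatedly chooses a point and a batch size $n$, and receives the coordinate-wise sign of the average of $n$ stochastic gradients at that point. Its choices may be adaptive and randomised. Its cost is the sum of the batch sizes.*

Remark: majority vote is a sign method, since each worker's message is one such query.

## 4 NON-CONVEX SAMPLE COMPLEXITY OF SIGN METHODS

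Informally, the best sign method uses $d$ times as many samples as the SGD bound. We use the notation

$$\kappa=\frac{L\Delta}{\varepsilon^2},\qquad \Lambda=2+\ln\big(d(1+\kappa)(1+\sigma/\varepsilon)\big),\qquad H=1+\ln d.$$

The letter $C$ denotes a sufficiently large absolute constant.

The algorithms are stated in units where $L=\varepsilon=1$. Replacing $f(x)$ by $(L/\varepsilon^2)f(\varepsilon x/L)$ achieves this, and turns $\Delta$ into $\kappa$ and $\sigma$ into $\sigma/\varepsilon$. The absolute constants $c_0$ (small), $C_0$ and $C_1$ (large) are chosen in that order in Appendix A.

The basic operation is $\mathrm{Test}(x,\theta)$. It queries $\lceil C_1\Lambda\rceil$ batches of size $1+\lceil8\sigma^2/\theta^2\rceil$ at $x$ and returns the sign of the sum of the answers, breaking ties as $+1$. We call $\theta$ the *precision* of the test.

---

**Algorithm 1** Outer loop

1. Set $K=\lceil480C_0dH^2\kappa\rceil$.
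2. For $s=0,\dots,K-1$:
   - Draw a power of two $k\in[1,d]$ with probability proportional to $1/k$.
   - Draw a uniformly random set $S$ of $k$ coordinates.
   - Set $x_{s+1}=\mathrm{Push}\big(x_s,S,\sqrt{k/(dH)}\big)$.
3. Return a uniformly random one of $x_0,\dots,x_{K-1}$.

---

**Algorithm 2** $\mathrm{Push}(x,S,\gamma)$

1. Set $k=|S|$, $\eta=c_0H^{-3}$, $a=\gamma/(C_0H)$, $M=k^2/\eta^3$ and $o=-\mathrm{Test}(x,\gamma)$.
2. Let time $c$ run from $\ln(\eta/k)$ to $1$. Each $j\in S$ has a clock $c_j$, which equals $c$ until $j$ is *frozen* and then stays fixed.
3. A *draw* is the point $x+\sum_{j\in S}o_jY_j\mathbf e_j$, where
$$Y_j=a\min\{1,(c_j+\xi_j)_+\}$$
and the $\xi_j$ are fresh independent standard exponential variables.
4. List the precisions $\gamma/4,\gamma/8,\dots$, ending with the first one that is at most $\eta^2\gamma/(ek)$. For each listed $\theta$, run an independent Poisson process of rate $M(\theta/\gamma)^2$. At each arrival, take a draw $z$ and freeze every $j\in S$ with $\mathrm{Test}(z,\theta)_j=o_j$.
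5. At time $1$, return a fresh draw.

---

**Theorem 1** (Upper bound). *Under Assumptions 1–3, there is a sign method that returns an $\varepsilon$-stationary point with probability at least $2/3$ and has cost at most*

$$\Lambda^C\,d^2\kappa\left(1+\frac{\sigma^2}{\varepsilon^2}\right).$$

*The method is Algorithm 1, stopped before it exceeds this budget. If $\kappa\le1/2$, it simply returns $x_0$.*

---

**Theorem 2** (Lower bound). *Let $\sigma\ge\varepsilon/\sqrt d$ and $\min\{\kappa,d\}\ge\Lambda^C$. Suppose a sign method has cost at most $N$ and, on every instance satisfying Assumptions 1–3, queries or returns an $\varepsilon$-stationary point with probability at least $1/2$. Then*

$$N\ge\Lambda^{-C}\,d^2\min\{\kappa,d\}\,\frac{\sigma^2}{\varepsilon^2}.$$

---

Appendices A and B contain the proofs. Here are the ideas, in units where $L=\varepsilon=1$.

Suppose one unknown coordinate $i$ has $|g_i|\ge1$. We would like to move it a constant distance, so we must move all the candidates. Wrong signs on partial derivatives of size $1/d$ can cancel the whole gain, and resolving them costs $d^2\sigma^2$ samples. SignSGD pays this price for each step of length $1/d$. We want to pay it once for a step of nearly constant length.

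The difficulty is that such a step has Euclidean length about $\sqrt d$. Smoothness allows $g_i$ to vanish long before the step is complete.

Algorithm 2 therefore moves a distribution of points. At first a draw displaces very few coordinates, and gradually it displaces more. Coordinates that appear to move uphill are frozen. The tests are frequent enough to keep the expected objective from rising much, *even conditionally on coordinate $i$ being fully displaced*. This conditional expectation starts low, so it stays low. If $g_i$ fades, the conditioning stops mattering, and the unconditional expectation must be low as well. If $g_i$ does not fade, coordinate $i$ completes its move. Either way, the objective decreases.

For Theorem 2, a few hidden coordinates carry a large gradient, while the other candidates feel forces of order $1/d$. Skewed noise makes the two kinds look identical, except about once in $d^2\sigma^2$ samples. We chain about $\kappa$ such puzzles. A method might try to bypass them by following the reported signs until every candidate is at rest. We arrange that doing so would solve a hard fixed-point problem.

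## 5 COMPARING THE RATE TO SGD AND SIGNSGD

Tuned SGD has cost $O(\kappa(1+d\sigma^2/\varepsilon^2))$ (Ghadimi & Lan, 2013). For signSGD with learning rate $\delta$ and batch size $n$, the source paper's one-step estimate gives

$$\frac1K\sum_{k<K}\mathbb E\|g(x_k)\|_1\le\frac{\Delta}{\delta K}+\frac{2d\sigma}{\sqrt n}+\frac{\delta Ld}{2}.$$

After tuning, its cost is $O(d\kappa(1+d^2\sigma^2/\varepsilon^2))$. This bound controls the larger $\ell_1$ norm, so one might hope that signSGD does better in the Euclidean norm. With constant parameters it does not.

**Theorem 3** (SignSGD). *Let $d\ge100$, $\kappa\ge32$ and $\sigma\ge\varepsilon/\sqrt d$. Suppose signSGD, with a constant learning rate and batch size, visits an $\varepsilon$-stationary point within cost $N$ with probability at least $1/2$ on every instance satisfying Assumptions 1–3. Then $N\ge d^3\kappa\sigma^2/(C\varepsilon^2)$.*

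For $\sigma\ge\varepsilon$ and $\Lambda^C\le\kappa\le d$, the results are as follows, with logarithms suppressed.

| Method | Cost, in units of $L\Delta\sigma^2/\varepsilon^4$ | $\varepsilon^2$, in units of $\sigma\sqrt{L\Delta/N}$ |
|---|---|---|
| SGD (upper bound) | $d$ | $d^{1/2}$ |
| Best sign method (tight) | $d^2$ | $d$ |
| SignSGD with constant parameters (tight) | $d^3$ | $d^{3/2}$ |

The source paper compares squared gradient norms, as in the last column. On that scale, its linear loss in the dimension can be reduced to $\sqrt d$ and no further.

## 6 DISCUSSION

Theorem 2 shows that no learning rate schedule, voting rule or adaptive batch size lets plain signs match SGD under bounded variance alone. A compression scheme that does match SGD in this generality must use some information about magnitudes, as error feedback and unbiased quantisation do. The hard instances have skewed noise, so the theorem does not apply when the noise is assumed symmetric.

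Algorithm 1 is designed to minimise samples, and we make no claim about its practical performance. It makes $\tilde O(d^2\kappa)$ queries in expectation, against $O(d\kappa)$ for signSGD, so it saves samples at the expense of communication. The optimal cost remains open when $\sigma\ll\varepsilon$, and when $\kappa$ lies outside the range above.

## 7 CONCLUSION

For noisy, high-dimensional smooth objectives, we have determined the sample complexity of Euclidean stationarity from mini-batch gradient signs, up to logarithmic factors. It is a factor $d$ above the SGD bound and a factor $d$ below constant-parameter signSGD. A natural next question is whether the optimal sample cost can be reached with as few queries as signSGD uses.

## A PROVING THE UPPER BOUND

Take $L=\varepsilon=1$. Smoothness gives $\|g(x_0)\|^2\le2\kappa$, so we may assume $\kappa>1/2$.

We use concentration for the exponential distribution (Bobkov & Ledoux, 1997). If $\xi$ has independent standard exponential entries and $\phi$ is $a$-Lipschitz in the Euclidean norm, then

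$$\mathbb P[\phi(\xi)\ge\mathbb E\phi(\xi)+u]\le Ce^{-u/(Ca)}\qquad(u\ge0).\tag{1}$$

Call a test *valid* if it reports the true sign of every partial derivative of magnitude at least $\theta$. By Chebyshev's inequality, one batch gets such a sign wrong with probability at most $1/8$. By Hoeffding's inequality, a test is then invalid with probability at most $de^{-C_1\Lambda/4}$.

We first analyse the *corrected run*, in which these errors are repaired. Nothing is assumed about the reports on smaller partial derivatives.

Set $\beta=55\eta(1+\ln(d/\eta))$. Choose $c_0$ so small that, for all $d$,

$$(1+\log_2d)\,\beta\le1/240.\tag{2}$$

**Lemma 1.** *In the corrected run, $x^+=\mathrm{Push}(x,S,\gamma)$ satisfies*

$$\mathbb Ef(x^+)-f(x)\le\beta\gamma a-\frac{\gamma a}{8}\,\mathbb I\Big[\max_{i\in S}|g_i(x)|\ge\gamma\Big].$$

*Proof.* **Step 1: two averages.** Condition on $o$. For $y\in\mathbb R^S$, define

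$$F(y)=f\Big(x+\sum_jo_jy_j\mathbf e_j\Big)-f(x),\qquad G_j=\partial_jF.$$

Validity of the first test gives $G_j(0)\le\gamma$ for all $j$. If the indicator in the lemma equals one, fix $i$ with $G_i(0)\le-\gamma$. Otherwise, ignore all statements about $i$.

Let $Y^{(i)}$ be $Y$ with its $i$th entry replaced by $a$. Write $\bar{\mathbb E}$ and $\bar{\mathbb P}$ for averages over a fresh $\xi$ with the clocks held fixed. Define

$$\Phi(c)=\bar{\mathbb E}F(Y),\qquad\Phi_i(c)=\bar{\mathbb E}F(Y^{(i)}).$$

We must bound $\mathbb E\Phi(1)$. At the starting time $c_*=\ln(\eta/k)$, each $Y_j$ is nonzero with probability $\eta/k$. Smoothness therefore gives

$$\Phi(c_*)\le2\eta\gamma a,\qquad\Phi_i(c_*)\le-\gamma a+\tfrac12a^2+2\eta\gamma a.\tag{3}$$

Let $A_c$ be the set of unfrozen coordinates. Along each run, $\Phi$ is absolutely continuous, and almost everywhere

$$\Phi'(c)=a\sum_{j\in A_c}\bar{\mathbb E}\big[G_j(Y)\,\mathbb I[0<c+\xi_j<1]\big].\tag{4}$$

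The same formula holds for $\Phi_i'$, with $Y^{(i)}$ in place of $Y$ and with $j=i$ omitted.

**Step 2: each coordinate freezes only once.** Summing over the listed precisions, define

$$\lambda_j(c)=\sum_\theta M(\theta/\gamma)^2\,\bar{\mathbb P}[G_j(Y)\ge\theta].$$

A test of precision $\theta$ at a draw with $G_j(Y)\ge\theta$ freezes $j$. The compensation formula for Poisson processes thus gives

$$\mathbb E\int_{c_*}^1\sum_{j\in A_c}\lambda_j(c)\,dc\le k.\tag{5}$$

**Step 3: neither average rises much.** Fix a time $c$ and put

$$p=e^c,\qquad\theta_0=\frac{\eta^2\gamma}{kp},\qquad q(u)=\min\{u,\gamma\}^2\,\mathbb I[u\ge\theta_0].$$

Since $\eta\le kp\le ek$, we have $\eta^2\gamma/(ek)\le\theta_0\le\eta\gamma$. For $u\ge\theta_0$, the largest listed precision not exceeding $u$ is at least $\min\{u,\gamma\}/4$. Hence

$$\bar{\mathbb E}q(G_j(Y))\le16\gamma^2\lambda_j/M.$$

While $i$ is unfrozen, $\bar{\mathbb P}[Y_i=a]=p/e$, and $Y^{(i)}$ has the law of $Y$ conditioned on this event. Let $Z$ denote either $Y$ or, while $i$ is unfrozen, $Y^{(i)}$. In both cases,

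$$\bar{\mathbb E}q(G_j(Z))\le\frac ep\cdot\frac{16\gamma^2\lambda_j}{M}.\tag{6}$$

Every real $u$ satisfies

$$u\le\theta_0+\frac{q(u)}{\theta_0}+\frac{4\theta_0}{\gamma^2}(u-\gamma)_+^2.\tag{7}$$

The first term suffices when $u<\theta_0$, and the second when $\theta_0\le u\le\gamma^2/\theta_0$. Otherwise $u>\gamma^2/\theta_0\ge2\gamma$, and the third suffices.

Insert (7) into (4) with $u=G_j(Z)$, and bound the three contributions.

- Each indicator in (4) has mean at most $p$. So the first term contributes at most $akp\theta_0=\eta^2\gamma a$.
- By (6), the second contributes at most $(16e\,\eta\gamma a/k)\sum_{j\in A_c}\lambda_j$.
- Since $G_j(0)\le\gamma$, smoothness gives $\sum_j(G_j(Z)-\gamma)_+^2\le\|Z\|^2$. All clocks are at most $c$, so $\bar{\mathbb E}\|Z\|^2\le a^2(1+kp)$. Using $a\le\gamma$ and $kp\ge\eta$, the third term contributes at most $8\eta\gamma a$.

Thus $\Phi'\le U$ throughout, and $\Phi_i'\le U$ while $i$ is unfrozen, where

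$$U(c)=\eta\gamma a\Big(9+\frac{44}{k}\sum_{j\in A_c}\lambda_j(c)\Big).$$

Let $V=2\eta\gamma a+\int_{c_*}^1U$. The time interval has length $\tau=1+\ln(k/\eta)\ge1$, so (5) gives

$$\mathbb EV\le(46+9\tau)\eta\gamma a\le\beta\gamma a.$$

By (3), $\Phi(1)\le V$ on every run. This proves the lemma when the indicator is zero.

**Step 4: coordinate $i$ is safe while the averages differ.** Consider a time at which

$$\Phi-\Phi_i\ge\gamma a/2.\tag{8}$$

Smoothness gives

$$F(Y)-F(Y^{(i)})\le-(a-Y_i)\,G_i(Y^{(i)})+\tfrac12a^2.$$

The factor $a-Y_i\in[0,a]$ is independent of $Y^{(i)}$. Taking averages in (8) shows that $\bar{\mathbb E}G_i(Y^{(i)})\le-(\gamma-a)/2$. For $C_0\ge12$, it follows that

$$\bar{\mathbb E}G_i(Y)\le-\gamma/2+3a/2\le-3\gamma/8.$$

The map $\xi\mapsto G_i(Y)$ is $a$-Lipschitz, so (1) gives

$$\bar{\mathbb P}[G_i(Y)>-\gamma/4]\le Ce^{-C_0H/(8C)}.$$

Every listed precision is at most $\gamma/4$. Hence $i$ can be frozen only at a draw with $G_i(Y)>-\gamma/4$.

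Let $\mathcal B$ be the event that $i$ is frozen at a time when (8) holds. The expected number of arrivals is at most $M\tau\le d^2\eta^{-3}(1+\ln(d/\eta))$. A sufficiently large $C_0$ therefore ensures $\mathbb P[\mathcal B]\le1/4$.

**Step 5: conclusion.** By (2) and Markov's inequality, $\mathbb P[V>\gamma a/8]\le1/4$. So with probability at least $1/2$, we have $V\le\gamma a/8$ and $\mathcal B$ does not occur.

On this event, (3) and Step 3 give $\Phi_i\le-3\gamma a/4$ up to the time when $i$ is frozen. There are two cases.

- If $i$ is frozen at time $c$, then (8) fails there, so $\Phi(c)\le-\gamma a/4$.
- If $i$ is never frozen, then $Y_i=a$ at time $1$, so $\Phi(1)=\Phi_i(1)\le-3\gamma a/4$.

In both cases $\Phi(1)\le V-\gamma a/4$. Off the event we still have $\Phi(1)\le V$. Taking expectations proves the lemma. $\square$

*Proof of Theorem 1.* Suppose $\|g(x_s)\|>1$. Since $\sum_{r\le d}1/r\le H$, there is an $r$ for which at least $r$ coordinates satisfy $g_j(x_s)^2\ge1/(rH)$.

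Let $k$ be the largest power of two not exceeding $d/r$. These $r$ coordinates then have $|g_j(x_s)|\ge\gamma_k:=\sqrt{k/(dH)}$. A random $k$-set contains one of them with probability at least $1-e^{-kr/d}>1/3$.

Size $k$ is drawn with probability $1/(wk)$, where $1\le w\le2$ is the normalising constant. Writing $a_k=\gamma_k/(C_0H)$, the quantity

$$\nu=\frac{\gamma_ka_k}{wk}=\frac1{wC_0dH^2}$$

does not depend on $k$. Sum Lemma 1 over the at most $1+\log_2d$ sizes and use (2):

$$\mathbb E[f(x_{s+1})-f(x_s)]\le\nu\Big(\frac1{240}-\frac1{24}\,\mathbb P[\|g(x_s)\|>1]\Big).$$

Now sum over $s$ and apply Assumption 1. The corrected run fails with probability at most

$$\frac1{10}+\frac{24\kappa}{\nu K}\le\frac15.$$

It remains to count the cost. A test of precision $\theta$ costs $O(\Lambda(1+\sigma^2/\theta^2))$ and occurs at rate $M\theta^2/\gamma^2$. There are $O(H)$ precisions and $\tau=O(H)$. So one call of Push has expected cost $\Lambda^{O(1)}k^2(1+\sigma^2/\gamma^2)$. The expected cost of an outer iteration is at most

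$$\Lambda^{O(1)}\sum_k\frac1k\big(k^2+kdH\sigma^2\big)\le\Lambda^{O(1)}d(1+\sigma^2).$$

The expected total is therefore $\Lambda^{O(1)}d^2\kappa(1+\sigma^2)$. A budget of twenty times this bound is exceeded with probability at most $1/20$.

The same calculation bounds the expected number of tests by $O(d^2\kappa H^{O(1)})$, independently of $C_1$. For large $C_1$, the real and corrected runs thus differ with probability at most $1/20$. The total failure probability is at most $1/5+1/20+1/20<1/3$. $\square$

## B PROVING THE LOWER BOUND

The notation in this appendix is independent of Appendix A. We use the following published result.

**Fixed-point lower bound** (Babichenko, 2016). *There are absolute constants $\lambda,\varepsilon_0,c_1>0$ such that the following holds for all large $B$. Suppose a randomised algorithm, given value queries to any map $h:[0,1]^B\to[0,1]^B$ that is $\lambda$-Lipschitz in $\ell_\infty$, finds with probability at least $1/4$ a point with $\|h(y)-y\|_\infty\le\varepsilon_0$. Then it makes at least $2^{c_1B}$ queries in the worst case.*

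Call such a point *nearly fixed*. Let $B=\lceil C_2\Lambda\rceil$ and $t=B^3$, where $C_2$ is a large absolute constant. Let $T\le d/(2t)$ be a positive integer, fixed at the end. By the hypothesis of Theorem 2, we may assume that $d$ and $\kappa$ exceed any fixed power of $B$.

### B.1 The construction

**Smoothing the map.** Fix $h$ as above. Take $B+1$ cubic grids of side $s=\varepsilon_0/(2\lambda)$, shifted along the diagonal by successive multiples of $s/(B+1)$.

For each cube $Q$, choose a smooth product bump $\chi_Q\in[0,1]$, compactly supported in the interior of $Q$. Let it equal one at distance at least $s/(2B+2)$ from the boundary. It can be chosen with first and second derivatives bounded by $B^{O(1)}$.

Each coordinate of $y$ is closer than $s/(2B+2)$ to at most one of the grids. There are $B$ coordinates and $B+1$ grids, so $\sum_Q\chi_Q(y)\ge1$. For each cube that meets $[0,1]^B$, choose a point $y_Q$ in the intersection, and put

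$$\tilde h(y)=\frac{\sum_Q\chi_Q(y)h(y_Q)}{\sum_Q\chi_Q(y)}.$$

Then $\|\tilde h-h\|_\infty\le\varepsilon_0/2$, and the first and second derivatives of $\tilde h$ are bounded by $B^{O(1)}$. Its value and derivatives at any point can be computed from $B+1$ queries to $h$.

**Scalar functions.** Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\Gamma(u)=1-\chi(4u-1),\qquad\omega(u)=\chi(2u-1),\qquad\Psi(u)=\int_0^u\big(1-\chi(v-1)\big)\,dv,$$

$$R(u)=\tfrac12(|u|-2)_+^2,\qquad\psi(u)=\begin{cases}\tfrac12(2-u)_+^2,&u\ge-3,\\25-\tfrac12(u+8)_+^2,&u\le-3.\end{cases}$$

The function $\psi$ is nonincreasing, takes values in $[0,25]$ and has a $1$-Lipschitz derivative. It satisfies $\psi'^2\le2\psi$ everywhere. On $[-3,\infty)$ it satisfies $\psi'^2=2\psi$ and $|\psi'|\ge\frac25\psi$.

**Pools.** Reserve disjoint sets of coordinates $P_1,\dots,P_B$, each of size $m=\lfloor d/(2B)\rfloor$. For $j\in P_b$, define

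$$y_b(x)=\frac1m\sum_{i\in P_b}\chi\Big(\frac{x_i+1}2\Big),\qquad s_b^\pm=\chi\Big(\pm\frac{2(\tilde h_b(y)-y_b)}{\varepsilon_0}\Big),$$

$$v_j=s_b^+\psi(x_j)+s_b^-\psi(-x_j).$$

At most one of $s_b^+$ and $s_b^-$ is nonzero.

**Links.** Among the other coordinates, reserve disjoint *memory blocks* $J_1,\dots,J_T$ of size $t$. Link $\ell$ has a secret, chosen independently of the other links. It consists of uniform signs $(u_j)_{j\in J_\ell}$ and a list $I_\ell$ of $t$ independent uniform pool coordinates. Put

$$e_\ell=\sum_{j\in J_\ell}\psi(u_jx_j),\qquad E_\ell=\sum_{k<\ell}e_k,\qquad D_\ell=\sum_{i\in I_\ell}v_i.$$

Both $e_\ell$ and $D_\ell$ lie in $[0,K]$, where $K=25t$. Let

$$\Pi_\ell=K-D_\ell+\Gamma(D_\ell)(K-e_\ell)\in[0,2K],\qquad A=2+2K\sup\omega'.$$

The objective is

$$f(x)=\sum_{j=1}^dR(x_j)+\sum_{\ell=1}^T\Big[A\Psi(e_\ell)-\Gamma(E_\ell)\,\omega(e_\ell)\,\Pi_\ell\Big].\tag{9}$$

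### B.2 Properties of the objective

Call the first $\ell$ with $e_\ell>1/2$ the *current link* $\ell^*$, if there is one. For every other $\ell$, the product $Z_\ell=\Gamma(E_\ell)\omega(e_\ell)\Pi_\ell$ and its gradient vanish. This is because either $e_\ell\le1/2$ or $E_\ell>1/2$.

**Lemma 2.** *We have $f(0)-\inf f\le3AT$, and $f$ is $L_0$-smooth with $L_0=B^{O(1)}$.*

*Proof.* The first claim follows from $0\le\Psi(e_\ell)\le2$ and $0\le\sum_\ell Z_\ell\le2K\le A$.

For the second claim, the sum of the $R(x_j)$ is $1$-smooth. The terms $A\Psi(e_\ell)$ act on disjoint blocks, so their sum is $B^{O(1)}$-smooth.

Each of the three factors of $Z_\ell$ has value, gradient and gradient Lipschitz constant bounded by $B^{O(1)}$. For $\omega(e_\ell)$ and $\Pi_\ell$ this follows from the chain rule. For $\Gamma(E_\ell)$, note that $\nabla E_\ell$ is $1$-Lipschitz, that $\|\nabla E_\ell\|^2\le2E_\ell$, and that $\Gamma$ is constant beyond $1/2$. So each $Z_\ell$ is $B^{O(1)}$-smooth.

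Finally, for any two points $x$ and $x'$, at most two of the differences $\nabla Z_\ell(x)-\nabla Z_\ell(x')$ are nonzero. $\square$

Regard the second sum in (9) as a function of the variables $e_\ell$ and $D_\ell$. Let $\alpha_\ell$ be its derivative in $e_\ell$. Since $\Gamma'\le0$ and $A\ge2+\omega'\Pi_\ell$,

$$\alpha_\ell\ge1\ \text{ if }e_\ell\le1,\qquad\alpha_\ell=A\Psi'(e_\ell)+\Gamma(E_\ell)\Gamma(D_\ell)\ge0\ \text{ if }e_\ell>1.\tag{10}$$

Its derivative in $D_\ell$ vanishes except at the current link, where it equals

$$\mu=\Gamma(E_{\ell^*})\,\omega(e_{\ell^*})\,\big(1-\Gamma'(D_{\ell^*})(K-e_{\ell^*})\big)\in[0,B^{O(1)}].$$

Set $\mu=0$ if there is no current link.

For a memory coordinate $j\in J_\ell$,

$$\partial_jf=R'(x_j)+\alpha_\ell u_j\psi'(u_jx_j).\tag{11}$$

These two terms never have opposite signs. So the sign of (11) is determined by $x_j$, $u_j$ and whether $\alpha_\ell>0$. When $\alpha_\ell=0$, it depends only on $x_j$.

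For a pool coordinate $j\in P_b$, let $n_j$ be its multiplicity in $I_{\ell^*}$. Then $\partial_jf=a_j+r_j$, where

$$a_j=R'(x_j)+\mu n_j\big(s_b^+\psi'(x_j)-s_b^-\psi'(-x_j)\big),\qquad|r_j|\le\rho:=B^{C_3}/d,\tag{12}$$

for an absolute constant $C_3$. The remainder $r_j$ comes from differentiating the weights $s^\pm$ through $y_b$, and $\partial_jy_b=O(1/m)$. We may assume that $\rho<\varepsilon_1:=1/(20t)$.

Define a *default sign* $\varsigma_j$ for each pool coordinate. If $|x_j|>2$, let it be $\mathrm{sign}(x_j)$. Otherwise, let it be $-1$ when $s_b^+>0$ and $+1$ when $s_b^+=0$. Every nonzero term of $a_j$ has sign $\varsigma_j$. The default signs do not depend on any link's secret.

**Lemma 3.** *If $e_T\ge2$, then $\|\nabla f(x)\|>\varepsilon_1$.*

*Proof.* If some $|x_j|>3$, then the agreement of signs in (11) and (12) gives $|\partial_jf|\ge1-\rho$. Otherwise $\psi'^2=2\psi$ at all relevant arguments, and (11) gives

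$$\|\nabla f\|^2\ge2\sum_\ell\alpha_\ell^2e_\ell.$$

The current link exists because $e_T\ge2$. By (10), the right side is at least $1/2$ in each of these cases:

- $E_{\ell^*}\ge1/4$;
- $e_{\ell^*}\le1$;
- $E_{\ell^*}<1/4$, $e_{\ell^*}>1$ and $D_{\ell^*}\le1/4$.

In the remaining case, $\mu\ge1$ and some $i\in I_{\ell^*}$ has $v_i>1/(4t)$. Using $|\psi'|\ge\frac25\psi$ in (12) gives $|\partial_if|\ge1/(10t)-\rho>\varepsilon_1$. $\square$

Call link $\ell$ *dormant* at $x$ if $e_\ell\ge2$ and $D_\ell\ge1/2$. By (10), a dormant link has $\alpha_\ell=0$.

**Lemma 4.** *Fix $x$ such that $y(x)$ is not nearly fixed. A random link fails to be dormant at $x$ with probability at most $2^{-t}+e^{-\varepsilon_0t/B}$.*

*Proof.* If some $j\in J_\ell$ has $u_jx_j\le0$, then $e_\ell\ge\psi(0)=2$. This fails with probability at most $2^{-t}$.

Choose $b$ with $|h_b(y)-y_b|>\varepsilon_0$. Suppose first that the difference is positive. Then $s_b^+=1$ and $y_b<1-\varepsilon_0$. So at least $\varepsilon_0m$ coordinates of $P_b$ have $x_j<1$, and each of them has $v_j\ge\psi(1)=1/2$.

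If the difference is negative, then $s_b^-=1$ and $y_b>\varepsilon_0$. At least $\varepsilon_0m$ coordinates have $x_j>-1$, and again $v_j\ge1/2$. In either case, $I_\ell$ misses all these coordinates with probability at most $(1-\varepsilon_0/B)^t$. $\square$

### B.3 The noise and the simulation

Let $p\in(0,1]$. Each stochastic gradient uses one fresh variable $\zeta\sim\mathrm{Bernoulli}(p)$. On the pool coordinates, set

$$\hat g_j=a_j+\rho\varsigma_j+\frac\zeta p\,(r_j-\rho\varsigma_j).$$

On all other coordinates, return the exact partial derivative. This oracle is unbiased, with variance at most $4\rho^2/p$ per coordinate. Call a sample *rare* if $\zeta=1$. A batch with no rare sample reports exactly the default signs on the pools.

*Proof of Theorem 2.* **Scaling.** Use the objective $\frac{\varepsilon}{\varepsilon_1z}f(zx)$ with $z=L\varepsilon_1/(\varepsilon L_0)$, and scale the oracle in the same way. This preserves signs. The new objective is $L$-smooth, and its $\varepsilon$-stationary points correspond to the $\varepsilon_1$-stationary points of $f$. Assumptions 1 and 3 hold if we take

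$$T=\Big\lfloor\min\Big\{\frac{\kappa\varepsilon_1^2}{3AL_0},\frac d{2t}\Big\}\Big\rfloor,\qquad p=\frac{4\rho^2\varepsilon^2}{\varepsilon_1^2\sigma^2}.$$

The hypotheses of the theorem give $T\ge1$ and $p\le B^{O(1)}/d\le1$. Moreover,

$$B^{-O(1)}d^2\min\{\kappa,d\}\frac{\sigma^2}{\varepsilon^2}\le\frac T{8p}\le d^3\frac{\sigma^2}{\varepsilon^2}.$$

It therefore suffices to rule out a method with cost $N\le T/(8p)$. Such a method produces at most $N+1\le e^{O(\Lambda)}$ points, counting its output. We argue in the unscaled variables.

**What an answer reveals.** Keep a counter $k$ of the earlier batches that contained a rare sample. Suppose that $k<T$ and that all links beyond $k$ are dormant at the next query.

- If the batch has no rare sample, the answer depends only on $h$ and the secrets of links $1,\dots,k$. Indeed, the pools report default signs. For $\ell\le k$, equation (10) shows that these data determine whether $\alpha_\ell>0$. For $\ell>k$, we have $\alpha_\ell=0$.
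- If the batch has a rare sample, the answer depends only on $h$, the $\zeta$'s and the secrets of links $1,\dots,k+1$. Indeed, $e_{k+1}\ge2$ implies $\ell^*\le k+1$, and all later links have $\alpha_\ell=0$.

**A simulated run.** Fix $h$, the method's coins and the sequence of $\zeta$'s. Define a simulated run that computes every answer by these two rules, as if the links beyond the counter were dormant. Stop it if the counter reaches $T$.

In this run, a point produced at counter value $k$ is a function of the first $k$ secrets, and so is the event that the counter has that value. The later secrets therefore still have their original distribution.

Call a point *exceptional* if $y(x)$ is not nearly fixed and some link beyond the counter is not dormant. By Lemma 4, the simulated run contains an exceptional point with probability at most

$$(N+1)\,T\,\big(2^{-t}+e^{-\varepsilon_0B^2}\big)\le1/8$$

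when $C_2$ is large. By Markov's inequality, the first $N$ samples contain at least $T$ rare ones with probability at most $Np/T\le1/8$.

Outside these two events, the real and simulated runs agree up to and including the first point whose $y(x)$ is nearly fixed. At every earlier point, link $T$ is dormant. By Lemma 3, none of those earlier points is $\varepsilon_1$-stationary.

**The contradiction.** The method finds a stationary point with probability at least $1/2$. Hence, for every $h$, it produces a point with $y(x)$ nearly fixed with probability at least $1/4$, taken over the secrets, the noise and its own coins.

Given query access to $h$, we can draw the secrets ourselves, run the method and check each $y(x)$. This solves the fixed-point problem with at most $(B+2)(N+1)$ queries. For large $C_2$ that number is less than $2^{c_1B}$, a contradiction. $\square$

## C PROVING THE LOWER BOUND FOR SIGNSGD

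*Proof of Theorem 3.* Take $L=\varepsilon=1$, and let $\delta$ and $n$ be the learning rate and batch size. Let $\bar x$ be the mean of $x_2,\dots,x_d$.

Let $\phi$ have derivative $-2$ on $(-\infty,\kappa/4]$. Beyond that point, let its derivative rise with slope $1/8$ until it reaches zero, and then stay at zero. Thus $\phi(0)-\inf\phi=\kappa/2+16\le\kappa$.

**The learning rate must be small.** Suppose $\delta\ge100/d$. Use exact gradients of

$$f(x)=\phi\big(x_1-w(\bar x)\big),\qquad w(u)=u-\frac\delta\pi\sin\frac{2\pi u}\delta.$$

Its smoothness constant is at most

$$\frac18\Big(1+\frac9{d-1}\Big)+\frac{8\pi}{\delta(d-1)}<1.$$

For every integer $k$, we have $w(k\delta)=k\delta$ and $w'(k\delta)=-1$. At the point $k\delta(1,\dots,1)$, all partial derivatives are therefore negative and $g_1=-2$. SignSGD visits only these points and never succeeds.

Hence $\delta<100/d$. On the instance $f(x)=\phi(x_1)$ with exact gradients, signSGD then needs at least $\kappa/(4\delta)>d\kappa/400$ iterations.

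**The batch must be large.** Let $p=64/((d-1)^2\sigma^2)$, which is at most $1$, and suppose $np\le1/100$. Take the $1$-smooth function $f(x)=\phi(x_1-2\bar x)$. With $\zeta\sim\mathrm{Bernoulli}(p)$, use

$$\hat g_1=g_1,\qquad\hat g_j=(2\zeta/p-1)\,g_j\quad(j\ge2).$$

Since $0\le g_j\le4/(d-1)$ for $j\ge2$, Assumption 3 holds.

Let $u=(x_1-2\bar x)/\delta$, an integer that starts at $0$. While $u\le0$, we have $g_1=-2$. During this time, a batch with every $\zeta=0$ lowers $u$ by $1$, and any other batch raises it by at most $3$.

So $2^u$, stopped when $u\ge1$, is a nonnegative supermartingale. Its mean after one step is at most $1/2+8/100=0.58$. It ever reaches $2$ with probability at most $0.29$, so signSGD fails with probability at least $0.71$.

Hence $n>1/(100p)=(d-1)^2\sigma^2/6400$. Multiplying this by the lower bound on the number of iterations proves the theorem. $\square$
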